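\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}

\title{On the Implicit Bias of Fully Connected Linear Networks\\ of Any Depth and Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Azulay et al.\ found the exact regularizer that gradient flow minimizes in a two-layer linear network with one hidden neuron. We determine how far this result extends among fully connected linear networks with one output. First, we derive the regularizer at any depth with a separate scalar imbalance at each layer, and we show that one exists for arbitrary initial weights when the first hidden layer has width one. Second, we prove converses in input dimension at least three. A network with nonzero initial predictor has a regularizer, however irregular, only if the Gram matrix of its first layer is a multiple of the identity plus a matrix of rank at most one. It has a regularizer that survives short pretraining if and only if it behaves as a single ``virtual neuron'', and then our formula applies. We list these initializations explicitly for all three-layer networks, and for full-rank networks of any depth that are no wider than their input.
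\end{abstract}

\section{Introduction}

An overparameterized model can fit its training data in many ways, and the optimizer decides which fit is learned. The most precise description of this choice is an \emph{implicit regularizer}: a function $Q$, independent of the data, whose minimizer among all interpolating predictors is the limit of training. Such functions are known for very large initialization \citep{chizat} and, for many linear networks, for vanishing initialization \citep{yun}. At finite scale they are usually obtained by recognizing the dynamics as a mirror flow \citep{gunasekar,woodworth,li}.

Fully connected networks fall outside the mirror flow framework. \citet{azulay} overcame this by warping time, and obtained $Q$ for a two-layer network with one hidden neuron and nonnegative imbalance (their Theorem~2), and for balanced two-layer networks. Later work covered negative imbalance \citep{kunin} and balanced deep networks \citep{shachaf,kunin}, and proved convergence in the balanced two-layer case \citep{vega}. \citet{marcotte} showed that the predictor of a deep network obeys a closed equation when the imbalance matrices are multiples of the identity, and proposed warped mirror flows for deep networks as a further direction.

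Each of these formulas needs a special initialization. It is natural to ask whether this reflects the method of proof, or whether other initializations have no regularizer at all. We study this question at every depth and width.

\paragraph{Our Contributions:} All results concern the square loss, one output, and a nonzero initial predictor. On the positive side:
\begin{itemize}
\item We find the regularizer at any depth with arbitrary scalar imbalances (Theorem~\ref{thm:formula}). This contains Theorem~2 and Proposition~1 of \citet{azulay}.
\item Above a hidden layer of width one, no condition on the widths or weights is needed (Proposition~\ref{prop:head}).
\end{itemize}
In input dimension $d\ge3$ we prove converses, with no regularity assumption on $Q$:
\begin{itemize}
\item An initialization has a regularizer only if the $d-1$ smallest eigenvalues of $W_1^\top W_1$ coincide, where $W_1$ is the first layer (Theorem~\ref{thm:obstruction}). For random initialization, the width of the first hidden layer alone decides whether a regularizer exists (Corollary~\ref{cor:random}).
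\item An initialization has a regularizer that survives short pretraining exactly when it carries a virtual neuron (Theorem~\ref{thm:iff}). The regularizer can then always be taken to be a radial function plus a linear term.
\item We solve this criterion explicitly in two large classes (Theorem~\ref{thm:list}). This also produces solvable wide networks whose imbalances are not multiples of the identity.
\end{itemize}
Sections~\ref{sec:virtual} and~\ref{sec:deep} derive the regularizers, Section~\ref{sec:converse} states the converses, and Section~\ref{sec:shape} discusses the initialization shape.

\section{Preliminaries and Setup}

We consider the model $f(x;\theta)=W_L\cdots W_1x=\beta(\theta)^\top x$, where $W_l\in\R^{m_l\times m_{l-1}}$, $m_0=d\ge2$ and $m_L=1$. Given inputs $X\in\R^{d\times N}$ and labels $y\in\R^N$, we run gradient flow on $\mathcal L=\frac1{2N}\|y-X^\top\beta\|^2$ from $\theta_0$. As in Theorem~2 of \citet{azulay}, we assume throughout that $\beta_0=\beta(\theta_0)\neq0$.

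\textbf{Notation.} Let $F_l=W_l\cdots W_1$ and $v_l=W_{l+1}^\top\cdots W_L^\top$, so that $F_0=I$, $v_L=1$ and $v_0=\beta$. The \emph{gain} of layer $l$ is $\sigma_l=\|v_{l-1}\|/\|v_l\|$. We write
\[
K=W_1^\top W_1,\qquad \Delta_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top .
\]
For $g\in\R^d$ let $V_g=\nabla_\theta(\beta^\top g)$, whose $l$-th block is $v_l(F_{l-1}g)^\top$. A \emph{path} is a solution of $\dot\theta=V_{g(t)}(\theta)$ with a piecewise continuous \emph{control} $g(t)$. Gradient flow is the path with $g=X(y-X^\top\beta)/N$. Along every path the imbalances $\Delta_l$ are constant \citep{arora,du}, and direct differentiation gives
\begin{equation}\label{eq:dyn}
\dot K=g\beta^\top+\beta g^\top,\qquad \tfrac{d}{dt}\|W_l\|_F^2=2\beta^\top g,\qquad
\dot\beta=Mg,\quad M=\sum_{l=1}^L\|v_l\|^2F_{l-1}^\top F_{l-1}.
\end{equation}
Note that $M\succeq\|v_1\|^2I\succ0$ whenever $\beta\ne0$.

To make the converses strong, we ask very little of a regularizer.

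\begin{definition}\label{def:reg}
$\theta_0$ has a \emph{local regularizer} if there are $\varepsilon>0$ and a function $Q:\R^d\to\R\cup\{+\infty\}$ such that
\begin{equation}\label{eq:argmin}
\beta(\infty)=\argmin_\beta Q(\beta)\quad\mathrm{s.t.}\quad X^\top\beta=y,
\end{equation}
with a unique minimizer, for every dataset with $N\le2$ on which gradient flow stays within distance $\varepsilon$ of $\theta_0$ and converges to an interpolant.

Let $\cP_\eta$ be the set of networks obtained from $\theta_0$ by finitely many (possibly zero) successive training runs on single samples, without leaving the open ball of radius $\eta$ about $\theta_0$. We say that $\theta_0$ has a \emph{stable regularizer} if, for some $\eta>0$, each point of $\cP_\eta$ has a local regularizer of its own.
\end{definition}

The function $Q$ may depend on the initialization in any way. A theorem that gives \eqref{eq:argmin} under conditions on the widths and the $\Delta_l$ automatically gives a stable regularizer, because pretraining preserves those conditions.

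\section{Background: Time-Warped Mirror Flow}

Suppose that $\frac{d}{dt}\nabla Q(\beta(t))$ is a scalar multiple of $g(t)$ and that $\nabla Q(\beta_0)=0$. Then $\nabla Q(\beta(t))$ stays in the span of the inputs. For strictly convex $Q$ this is the optimality condition for \eqref{eq:argmin}. When the multiple is one, this is the argument of \citet{gunasekar}. Allowing it to vary is the time warping of \citet{azulay}.

For the single neuron $\beta=aw$, they found $Q$ by solving a differential equation for its Hessian, with the ansatz that $Q$ is radial up to a linear term. Up to a constant factor, their answer satisfies $\nabla Q(\beta)=w-w(0)$ when $a>0$. This suggests looking for a vector that plays the role of $w$ in a larger network.

\section{Virtual Neurons}\label{sec:virtual}

We read such a vector off the first layer. Let $\cO$ be the set of points that can be reached from $\theta_0$ by paths on which $\beta\neq0$.

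\begin{definition}\label{def:vn}
$\theta_0$ \emph{carries a virtual neuron} if there are a constant $\kappa$ and a positive function $C$ of one variable such that, at each point of $\cO$, some $w\in\R^d$ satisfies
\[
K=\kappa I+ww^\top\qquad\text{and}\qquad \beta=C(\|w\|)\,w .
\]
\end{definition}

For example, a network of depth one carries the virtual neuron $w=\beta$.

\begin{proposition}\label{prop:vn}
Suppose that $\theta_0$ carries a virtual neuron. Then $r\mapsto rC(r)$, on the values of $r=\|w\|$ attained in $\cO$, has a continuous, strictly increasing inverse $R$ defined on $(0,\infty)$. For every dataset on which $\beta(t)\neq0$ for all $t\ge0$ and $\beta(t)$ converges to an interpolant, \eqref{eq:argmin} holds with
\begin{equation}\label{eq:Q}
Q(\beta)=\int_0^{\|\beta\|}R(s)\,ds-R(\|\beta_0\|)\,\frac{\beta_0^\top\beta}{\|\beta_0\|}.
\end{equation}
\end{proposition}
The proof appears in Appendix~\ref{app:positive}. Since $R(\|\beta\|)^2=\tr K-d\kappa$, the profile $R$ can be measured by training on the single input $\beta_0$. The condition $\beta(t)\ne0$, also used by \citet{kunin}, holds for instance when the initial loss is below that of the zero predictor.

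\section{Deep Linear Networks}\label{sec:deep}

\textbf{Previous Results:} For a single neuron the regularizer is known for imbalance $\delta\ge0$ \citep{azulay} and for $\delta<0$ \citep{kunin}. For balanced networks of depth $L$, the limit was computed by \citet{shachaf}, and the corresponding regularizer, of exponent $1+1/L$, appears in \citet{kunin}. \citet{marcotte} call an initialization with $\Delta_l=\delta_lI$ \emph{relaxed balanced}. Their observation that the dynamics then closes is the starting point of our next proof.

\textbf{Our Results:} For relaxed balanced networks the profile is a root of a polynomial.

\begin{theorem}\label{thm:formula}
Suppose that $\Delta_l=\delta_lI$ with $\delta_l\in\R$ for $1\le l<L$, and that $K(0)$ acts as $\kappa I$ on $\beta_0^\perp$. Put $b_1=\kappa$ and $b_{l+1}=b_l+\delta_l$. Then at least one $b_l$ is zero, and $\theta_0$ carries a virtual neuron. Proposition~\ref{prop:vn} applies with $R(s)$ equal to the largest real root $r$ of
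\begin{equation}\label{eq:poly}
\prod_{l=1}^L(r^2+b_l)=s^2 .
\end{equation}
If all $b_l\ge0$, the condition $\beta(t)\neq0$ can be dropped. If, in addition, only one $b_l$ is zero, then $\beta(t)$ converges to an interpolant whenever one exists.

The assumption on $K(0)$ is automatic if all $\delta_l=0$, or if $m_1=\dots=m_{k-1}=d$ and $m_k=1$ for some $1\le k\le L$.
\end{theorem}
The proof appears in Appendix~\ref{app:positive}. For a single neuron, $b=(0,\delta)$ and $R(s)^2=\sqrt{s^2+\delta^2/4}-\delta/2$. Then \eqref{eq:Q} is, up to a positive factor and an additive constant, the regularizer in Theorem~2 of \citet{azulay}. The case $b=(0,0)$ is their Proposition~1.

Balance is needed only below the first hidden layer of width one.

\begin{proposition}\label{prop:head}
Suppose that $m_k=1$ for some $k<L$, and that $(W_1,\dots,W_k)$ carries a virtual neuron. Then so does the whole network, whatever the widths and weights of the remaining layers. In particular, every $\theta_0$ with $m_1=1$ carries a virtual neuron.
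\end{proposition}
The proof appears in Appendix~\ref{app:positive}.

\section{Which Initializations Have a Regularizer?}\label{sec:converse}

\textbf{Previous Results:} \citet{vardi} ruled out informative regularizers for a ReLU neuron. \citet{li} and \citet{marcotte} gave necessary conditions for the \emph{trajectory} of a reparametrized model to be a mirror flow or to obey a closed equation. Such conditions do not by themselves exclude \eqref{eq:argmin}, which concerns only the limit.

\textbf{Our Results:} The first converse concerns a single initialization and does not involve pretraining.

\begin{theorem}\label{thm:obstruction}
Let $d\ge3$, with any depth $L\ge2$ and any widths. If $\theta_0$ has a local regularizer, then $K(0)=\kappa I+zz^\top$ for some $\kappa\ge0$ and $z\in\R^d$.
\end{theorem}
The proof appears in Appendix~\ref{app:obstruction}. A regularizer forces an identity between the limits of one-sample runs and the matrix $M$. Near $\theta_0$ this identity involves all the layers. It is analytic, so it persists for arbitrarily large labels, and there its two leading orders constrain the first layer alone.

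\begin{corollary}\label{cor:random}
Let $d\ge3$ and $L\ge2$. If $m_1<d$ and $W_1(0)$ has full rank, then $\theta_0$ has a local regularizer if and only if $m_1=1$. For any widths, if $\theta_0$ is drawn from a density, then it has a local regularizer with probability one when $m_1=1$, and with probability zero when $m_1\ge2$.
\end{corollary}
\begin{proof}
For $m_1=1$ use Propositions~\ref{prop:vn} and~\ref{prop:head}. In the other cases the second largest eigenvalue of $K(0)$ exceeds the smallest (almost surely, in the random case), and Theorem~\ref{thm:obstruction} applies.
\end{proof}

Thus the approximate descriptions known for wide random networks \citep{min} cannot be made exact by a better choice of $Q$. For stable regularizers we obtain a full characterization.

\begin{theorem}\label{thm:iff}
Let $d\ge3$, with any depth $L\ge2$ and any widths. Then $\theta_0$ has a stable regularizer if and only if it carries a virtual neuron.
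\end{theorem}
The proof appears in Appendix~\ref{app:iff}. Hence the ansatz of \citet{azulay} loses nothing for stable regularizers, at any depth. Moreover, a property of short runs on two samples implies formula \eqref{eq:Q} for datasets of every size.

In two classes we reduce the criterion to explicit equations on $\theta_0$.

\begin{theorem}\label{thm:list}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] Let $L\ge2$, let all $m_l\le d$, and let all $W_l(0)$ have full rank. Let $k$ be the first index with $m_k=1$. Then $\theta_0$ has a stable regularizer if and only if, for every $l<k$, we have $m_l=d$ and $\Delta_l$ is a multiple of $I$.
\item[(b)] Let $L=3$, with any widths and ranks. Let $\gamma_i$ be the distinct eigenvalues of $\Delta_1$ and $\Pi_i$ its spectral projections. Then $\theta_0$ has a stable regularizer if and only if there are $w\in\R^d$, $c>0$, $\tau\in\R$ and real numbers $p_i$ with sum one such that, with $\kappa_i=p_i(\tau-\gamma_i)$ and $\kappa=\sum_i\kappa_i$, the initial weights satisfy
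\begin{equation}\label{eq:three}
\begin{gathered}
W_1^\top\Pi_iW_1=\kappa_iI+p_iww^\top,\qquad W_1^\top\Pi_iv_1=p_i\,c\,w,\\
\|\Pi_iv_1\|^2=p_ic^2-\kappa_i\left(\|W_3\|^2+\gamma_i+\kappa\right)\qquad\text{for all }i.
\end{gathered}
\end{equation}
\end{enumerate}
\end{theorem}
The proof appears in Appendix~\ref{app:list}.

The width bound in (a) is sharp. Take $m_1=m_2=d+1$ and
\[
W_1=\begin{pmatrix}I_d\\0\end{pmatrix},\qquad W_2=\begin{pmatrix}\sqrt2\,I_d&0\\0&1\end{pmatrix},\qquad W_3=(0,\dots,0,1).
\]
Here $\Delta_1=I$, and \eqref{eq:three} holds with $w=0$ and $c=\tau=2$. The proof of (b) shows that training preserves \eqref{eq:three}. A short run on one sample with nonzero input and label therefore gives a full-rank initialization with $\beta_0\ne0$ and a stable regularizer, for which $C(r)=r^2+2$. Yet $\Delta_2=\mathrm{diag}(-2I_d,0)$ is not a multiple of $I$.

\section{The Effect of Initialization Shape}\label{sec:shape}

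In the setting of Theorem~\ref{thm:formula}, let $r_0=R(\|\beta_0\|)$. The proof shows that $\sigma_l(0)^2=r_0^2+b_l$. We describe the shape by the ratios $\chi_l=\sigma_l(0)^2/r_0^2$, at least one of which equals one. Equation~\eqref{eq:poly} becomes
\[
\frac{s^2}{\|\beta_0\|^2}=\prod_{l=1}^L\left(1+\frac{R(s)^2/r_0^2-1}{\chi_l}\right).
\]
Fix $\beta_0$. If $j$ of the ratios equal one and the others tend to infinity, then $R(s)/r_0\to(s/\|\beta_0\|)^{1/j}$. So $Q/r_0$ tends to a multiple of
\[
\frac{j}{j+1}\|\beta\|^{1+1/j}-\|\beta_0\|^{1/j-1}\beta_0^\top\beta ,
\]
the regularizer of a balanced network of depth $j$. The shape thus selects an effective depth between $1$ and $L$. If instead some ratio tends to zero, as is possible when the hidden widths are one, then $R(s)/r_0\to1$ and $Q/r_0\to\|\beta\|-\beta_0^\top\beta/\|\beta_0\|$. This is the bias of a balanced network of infinite depth.

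\section{Conclusion}

For $d\ge3$, virtual neurons account for every stable implicit regularizer of a fully connected linear network with one output and nonzero predictor. Several questions remain open. Without stability, Theorem~\ref{thm:obstruction} gives a necessary condition, but we have not classified the initializations that satisfy it. We have no explicit list like Theorem~\ref{thm:list} for wide networks with four or more layers. Our converses also do not cover $d=2$, a zero initial predictor, or several outputs.

\begin{thebibliography}{15}
\bibitem[Arora et~al.(2018)]{arora} Arora, S., Cohen, N., and Hazan, E. On the optimization of deep networks: Implicit acceleration by overparameterization. \emph{ICML}, 2018.
\bibitem[Azulay et~al.(2021)]{azulay} Azulay, S., Moroshko, E., Nacson, M.~S., Woodworth, B., Srebro, N., Globerson, A., and Soudry, D. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. arXiv:2102.09769, 2021.
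\bibitem[Chizat et~al.(2019)]{chizat} Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem[Du et~al.(2018)]{du} Du, S.~S., Hu, W., and Lee, J.~D. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem[Gunasekar et~al.(2018)]{gunasekar} Gunasekar, S., Lee, J.~D., Soudry, D., and Srebro, N. Characterizing implicit bias in terms of optimization geometry. \emph{ICML}, 2018.
\bibitem[Ji and Telgarsky(2019)]{ji} Ji, Z. and Telgarsky, M. Gradient descent aligns the layers of deep linear networks. \emph{ICLR}, 2019.
\bibitem[Kunin et~al.(2024)]{kunin} Kunin, D., Ravent\'os, A., Domin\'e, C., Chen, F., Klindt, D., Saxe, A., and Ganguli, S. Get rich quick: Exact solutions reveal how unbalanced initializations promote rapid feature learning. \emph{NeurIPS}, 2024. arXiv:2406.06158.
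\bibitem[Li et~al.(2022)]{li} Li, Z., Wang, T., Lee, J.~D., and Arora, S. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. \emph{NeurIPS}, 2022.
\bibitem[Marcotte et~al.(2026)]{marcotte} Marcotte, S., Peyr\'e, G., and Gribonval, R. Intrinsic training dynamics of deep neural networks. \emph{ICLR}, 2026. arXiv:2508.07370.
\bibitem[Min et~al.(2021)]{min} Min, H., Tarmoun, S., Vidal, R., and Mallada, E. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351, 2021.
\bibitem[Shachaf et~al.(2021)]{shachaf} Shachaf, G., Brutzkus, A., and Globerson, A. A theoretical analysis of fine-tuning with linear teachers. arXiv:2107.01641, 2021.
\bibitem[Vardi and Shamir(2020)]{vardi} Vardi, G. and Shamir, O. Implicit regularization in ReLU networks with the square loss. arXiv:2012.05156, 2020.
\bibitem[Vega et~al.(2026)]{vega} Vega, C., Molinari, C., Rosasco, L., and Villa, S. Optimization by reparametrization: Time-warped mirror flows with singular geometry. arXiv:2610.07040, 2026.
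\bibitem[Woodworth et~al.(2020)]{woodworth} Woodworth, B., Gunasekar, S., Lee, J.~D., Moroshko, E., Savarese, P., Golan, I., Soudry, D., and Srebro, N. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\bibitem[Yun et~al.(2021)]{yun} Yun, C., Krishnan, S., and Mobahi, H. A unifying view on implicit bias in training linear neural networks. \emph{ICLR}, 2021.
\end{thebibliography}

\appendix
\section*{Appendices}

We use three elementary facts throughout.
\begin{itemize}
\item Training on one sample with input $x$ moves along an integral curve of $V_x$. Where $\beta\neq0$, the output $\beta^\top x$ is strictly increasing on this curve, so the label selects the endpoint. Hence, for small $\eta$, the set $\cP_\eta$ consists of the endpoints of paths in the ball with piecewise constant control.
\item Rescaling the samples produces any weighted loss $\frac12\sum_i\lambda_i(y_i-\beta^\top x_i)^2$ with $\lambda_i>0$, and does not change the set of interpolants.
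\item If $d\ge3$ and $g,x$ are linearly independent, then $gx^\top+xg^\top$ has three distinct eigenvalues: one positive, one negative, and zero.
\end{itemize}

\section{Proofs of Proposition~\ref{prop:vn}, Theorem~\ref{thm:formula} and Proposition~\ref{prop:head}}\label{app:positive}

\begin{proof}[Proof of Proposition~\ref{prop:vn}]
On $\cO$ we have $w=\sqrt{\tr K-d\kappa}\;\beta/\|\beta\|\neq0$, so $w$ is piecewise $C^1$ along paths. Put $r=\|w\|$ and $c=C(r)$. By \eqref{eq:dyn}, $(\dot w-cg)w^\top+w(\dot w-cg)^\top=0$. Therefore
\begin{equation}\label{eq:star}
\beta=C(r)\,w,\qquad \dot w=C(r)\,g .
\end{equation}
The rest of the proof uses no property of $w$ other than \eqref{eq:star}.

The values of $r$ on $\cO$ form an interval. From any point of $\cO$, apply the constant controls $\pm u$, where $u=w/r$. Then $w$ and $\beta$ stay on the ray of $u$, while $r$ and $\|\beta\|$ change smoothly at rates $\pm c$ and $\pm u^\top Mu$. So $rC(r)$ has a positive derivative. By Lemma~\ref{lem:growth} it takes every positive value. This gives the inverse $R$, and shows that $Q$ is continuous and strictly convex.

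Along gradient flow, $\nabla Q(\beta(t))=w(t)-w(0)=\int_0^tcg$. This vector lies in the span of the inputs, and it is bounded because $\beta(t)$ converges. For any interpolant $\beta'$, the difference $\beta'-\beta(\infty)$ is orthogonal to that span. Hence
\[
Q(\beta')\ge Q(\beta(t))+\nabla Q(\beta(t))^\top(\beta(\infty)-\beta(t))\longrightarrow Q(\beta(\infty)).
\]
Strict convexity gives uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
\emph{A closed system.} Put $D_l=\sum_{j<l}\delta_j$ and $\lambda=\|W_L\|^2-D_L$. Using $W_{l+1}^\top W_{l+1}=W_lW_l^\top+\delta_lI$, downward and upward induction give, respectively,
\[
W_lW_l^\top v_l=(\lambda+D_l)v_l,\qquad W_l^\top W_lF_{l-1}=F_{l-1}(K+D_lI).
\]
Thus $\|v_{l-1}\|^2=(\lambda+D_l)\|v_l\|^2$, $K\beta=\lambda\beta$ and $F_l^\top F_l=\prod_{j\le l}(K+D_jI)$. It follows that
\begin{equation}\label{eq:Mclosed}
M=\sum_{l=1}^L\ \prod_{j>l}(\lambda+D_j)\prod_{j<l}(K+D_jI).
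\end{equation}
With \eqref{eq:dyn} and $\dot\lambda=2\beta^\top g$, this is a closed polynomial system for $(\beta,K,\lambda)$ under any given control.

Restricting $F_L^\top F_L=\beta_0\beta_0^\top$ to $\beta_0^\perp$ gives $\prod_lb_l=0$. Fix $k$ with $b_k=0$, and let $r_0=\sigma_k(0)$. Then $r_0^2=\lambda(0)-\kappa$ and $\sigma_l(0)^2=r_0^2+b_l$.

\emph{Comparison with a network of width one.} Let $w$ and $(a_j)_{j\ne k}$ solve
\[
\dot w=cg,\qquad \dot a_j=\Big(\prod_{i\ne j,k}a_i\Big)w^\top g,\qquad c=\prod_{j\neq k}a_j,
\]
with $w(0)=r_0\beta_0/\|\beta_0\|$ and $a_j(0)=\sigma_j(0)$. With $r=\|w\|$, we have $a_j^2=r^2+b_j$ at all times. Put $P(x)=\prod_{j\ne k}(x+b_j)$. Then
\[
\tfrac{d}{dt}(cw)=\big(P(r^2)I+P'(r^2)ww^\top\big)g .
\]
Substitute $K=\kappa I+ww^\top$ and $\lambda=\kappa+r^2$ in \eqref{eq:Mclosed}. The eigenvalue on $w$ is the derivative of $xP(x)$ at $x=r^2$. On $w^\perp$ the sum telescopes to $\big(\prod_l(r^2+b_l)-\prod_lb_l\big)/r^2=P(r^2)$. So the two matrices agree, also at $w=0$ by continuity.

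Hence $(cw,\ \kappa I+ww^\top,\ \kappa+r^2)$ solves the closed system with the right initial value, and equals $(\beta,K,\lambda)$. In particular, $(w,a)$ stays bounded as long as $\theta$ does. While $\beta\neq0$, we have $c=\sqrt{P(r^2)}>0$, so $w$ is a virtual neuron. All factors in \eqref{eq:poly} are then positive, so $r$ is the largest root for $s=\|\beta\|$.

\emph{Nonnegative $b_l$.} In this case $a_j=0$ forces $w=0$. Such a point is stationary for every control, so it is not reached in finite time, and $c>0$ always. Also $R(0+)=0$, so $Q$ is $C^1$ and $\nabla Q(\beta(t))=w(t)-w(0)$ even when $\beta(t)=0$. The last part of the preceding proof applies unchanged.

If only $b_k$ vanishes, then $M\succeq P(0)I\succ0$. When an interpolant exists, the residual lies in the range of $X^\top$, so $\dot{\mathcal L}=-g^\top Mg$ makes it decay exponentially. Then $\dot\lambda=\frac2N(X^\top\beta)^\top(y-X^\top\beta)$ is integrable. So $M$ is bounded, $\dot\beta=Mg$ is integrable, and $\beta(t)$ converges to an interpolant.

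\emph{The assumption on $K(0)$.} If all $\delta_l=0$, then $K^L=\beta\beta^\top$, so $K$ vanishes on $\beta^\perp$. If $m_1=\dots=m_{k-1}=d$ and $m_k=1$, then $K+D_kI$ has the same spectrum as $W_k^\top W_k$, and so has rank one. It has the eigenvector $\beta$ with eigenvalue $\sigma_k^2>0$, so it vanishes on $\beta^\perp$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:head}]
Write $\beta=h\beta'$, where $\beta'$ is the predictor of the first $k$ layers and $h=W_L\cdots W_{k+1}$ is a scalar. Changing the signs of $W_k$ and $W_{k+1}$ if needed, assume $h>0$ initially, and hence on $\cO$. The first $k$ layers follow a path with control $hg$. So $K=\kappa I+ww^\top$ and $\beta'=C(\|w\|)w$.

The other layers have velocity $(\beta'^\top g)\nabla h$. They therefore stay on one integral curve of $\nabla h$, which does not depend on the control. Along this curve $\|W_{k+1}\|_F^2$ has derivative $2h$, so it determines the point on the arc where $h>0$. By \eqref{eq:dyn}, $\|W_{k+1}\|_F^2-\|w\|^2$ is constant. Thus $h$ is a function of $\|w\|$, as required.
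\end{proof}

\section{Proof of Theorem~\ref{thm:obstruction}}\label{app:obstruction}

Let $\theta_x$ be the point reached from $\theta_0$ at time one under the constant control $x$, and let $\Phi(x)=\beta(\theta_x)$. Both maps are analytic on an open set $\mathcal D\subset\R^d$ that is star-shaped about $0$.

\paragraph{Step 1: a tangency identity.} We show that for every two-dimensional subspace $E$,
\begin{equation}\label{eq:tangent}
d\Phi(x)E\subset M(\theta_x)E\qquad\text{for all }x\in E\cap\mathcal D\text{ with }\Phi(x)\ne0.
\end{equation}
Let $P_E$ be the orthogonal projection onto $E$, and take $\varepsilon$ and $Q$ from Definition~\ref{def:reg}. Since $d\Phi(0)=M(\theta_0)\succ0$, there is an open disc $U\subset E$ about $0$ on which $P_E\Phi$ is a diffeomorphism onto its image, $\Phi\ne0$, and $\|\theta_x-\theta_0\|<\varepsilon/2$. For $x\in U\setminus\{0\}$, training on the sample $(x,\Phi(x)^\top x)$ converges to $\theta_x$. So $\Phi(x)$ is the unique minimizer of $Q$ on $\Phi(x)+x^\perp$, and hence on the subset $\Phi(x)+E^\perp$.

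Fix such an $x$, and put $M_*=M(\theta_x)$. Choose an $M_*$-orthonormal basis $x_1,x_2$ of $E$ with $x_1$ parallel to $x$. For small $\tau>0$, take the labels $y_1=\Phi(x)^\top x_1$ and $y_2=\Phi(x)^\top x_2+\tau$, and the weights $(1,\lambda)$.

For $\lambda=0$ the flow converges to $\theta_x$, so it is within $\tau^2$ of $\theta_x$ at some time $T$. Choose $\lambda>0$ so small that the flow changes by at most $\tau^2$ on $[0,T]$. At time $T$ both residuals are $O(\tau)$. By Lemma~\ref{lem:two}, whose constants do not depend on $\lambda$, the flow then stays within $O(\tau)$ of $\theta_x$, has $\int_T^\infty\|g\|=O(\tau)$, and converges to an interpolant $\beta^\tau$. Since $g\in E$,
\[
\beta^\tau-\Phi(x)=\int_T^\infty Mg+O(\tau^2)\in M_*E+O(\tau^2).
\]
The two interpolation conditions now give $\beta^\tau-\Phi(x)=\tau M_*x_2+O(\tau^2)$.

There is $x'\in U\setminus\{0\}$ with $x'=x+O(\tau)$ and $P_E\Phi(x')=P_E\beta^\tau$. Both $\Phi(x')$ and $\beta^\tau$ are the unique minimizer of $Q$ on $\beta^\tau+E^\perp$, so they are equal. Letting $\tau\to0$ gives $M_*x_2\in d\Phi(x)E$. Also $M_*x=d\Phi(x)x$, and so $d\Phi(x)E=M_*E$.

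Thus, for a fixed basis $e_1,e_2$ of $E$, the analytic functions $d\Phi(x)e_i\wedge M(\theta_x)e_1\wedge M(\theta_x)e_2$ vanish on $U$. They therefore vanish on the connected set $E\cap\mathcal D$, which proves \eqref{eq:tangent}.

\paragraph{Step 2: large labels.} Let $\cH=\{g:\|g\|=1,\ \beta_0^\top g>0\}$. For $g\in\cH$ and large $\rho$, let $\theta(g,\rho)$ be the point on the integral curve of $V_g$ through $\theta_0$ at which $\beta^\top g=\rho^L$. By Lemma~\ref{lem:growth} and the implicit function theorem, this point and the time needed to reach it are smooth in $(g,\rho)$. The estimates of this step hold as $\rho\to\infty$, uniformly in $g$. We use the notation of Lemma~\ref{lem:align}.

Since $\dot W_1=v_1g^\top$, we have
\begin{equation}\label{eq:frozen}
W_1h=W_1(0)h\qquad\text{for }h\perp g.
\end{equation}
For such unit $h$, it follows that $\sigma_1u_0^\top h=u_1^\top W_1(0)h=O(1)$. Since $\|\beta\|\ge\rho^L$, Lemma~\ref{lem:align} gives $u_0=g+O(\rho^{-1})$, and hence $u_0^\top g=1-O(\rho^{-2})$. So $\|\beta\|=\rho^L(1+O(\rho^{-2}))$, and the same lemma yields
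\begin{equation}\label{eq:aligned}
\sigma_l=\rho\,(1+O(\rho^{-2})),\qquad W_1g=\rho\,(u_1+O(\rho^{-2})).
\end{equation}
Put $A_l=W_{l-1}\cdots W_2$, with $A_2=I$, and $M_1=\sum_{l=2}^L\|v_l\|^2A_l^\top A_l$. Applying \eqref{eq:dyn} to layers $2,\dots,L$ gives
\[
\dot v_1=M_1W_1g,\qquad M=\|v_1\|^2I+W_1^\top M_1W_1 .
\]
For $l\ge3$ we have $u_{l-1}^\top A_l=\sigma_2\cdots\sigma_{l-1}u_1^\top$ and $(I-u_{l-1}u_{l-1}^\top)A_l=B_{l-1}A_{l-1}=O(\rho^{l-3})$. Hence $A_l^\top A_l=\rho^{2l-4}(u_1u_1^\top+O(\rho^{-2}))$, and
\begin{equation}\label{eq:M1}
M_1=\rho^{2L-4}\big(I+(L-2)u_1u_1^\top+O(\rho^{-2})\big).
\end{equation}
It follows that $\|V_g\|^2=g^\top Mg=\rho^{2L-2}(L+O(\rho^{-2}))$. Therefore
\[
\partial_\rho\theta=aV_g,\qquad a=\frac{L\rho^{L-1}}{\|V_g\|^2}=\rho^{1-L}(1+O(\rho^{-2})).
\]
The component of $\dot v_1$ orthogonal to $u_1$ is $O(\rho^{2L-5})$, so $\partial_\rho u_1=O(\rho^{-3})$. Thus $u_1$ converges uniformly in $g$, and there is a continuous $\varphi:\cH\to\R^d$ with $W_1(0)^\top u_1=\varphi(g)+O(\rho^{-2})$.

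Let $g,e,h$ be orthonormal. Write $\varphi_h=\varphi(g)^\top h$, $\varphi_e=\varphi(g)^\top e$ and $\bar M=\rho^{2-2L}M$. From \eqref{eq:frozen}--\eqref{eq:M1},
\begin{equation}\label{eq:betah}
\beta^\top h=v_1^\top W_1(0)h=\rho^{L-1}\big(\varphi_h+O(\rho^{-2})\big),
\end{equation}
\begin{equation}\label{eq:Mbar}
\begin{aligned}
g^\top\bar Mg&=L+O(\rho^{-2}),& g^\top\bar Mh&=(L-1)\varphi_h\,\rho^{-1}+O(\rho^{-3}),\\
h^\top\bar Mh&=1+O(\rho^{-2}),\quad& e^\top\bar Mh&=\big(e^\top K(0)h+(L-2)\varphi_e\varphi_h\big)\rho^{-2}+O(\rho^{-4}).
\end{aligned}
\end{equation}
The same formulas hold with $e$ and $h$ exchanged.

\paragraph{Step 3: a bound on angular derivatives.} Let $g(\vartheta)$ run at unit speed through a compact arc in $\cH$ of the unit circle of a plane $E$. Put $e=\partial_\vartheta g$, so that $\partial_\vartheta e=-g$. From now on the estimates are uniform on this arc. Let $\xi=\partial_\vartheta\theta$, and let $H$ be the Hessian of $\beta^\top g$ in $\theta$. Then
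\[
\partial_\rho\xi=aH\xi+aV_e+(\partial_\vartheta a)V_g,\qquad \partial_\rho V_g=aHV_g .
\]
Differentiating $\beta^\top g=\rho^L$ gives $V_g^\top\xi=-\beta^\top e=O(\rho^{L-1})$. So the component of $\xi$ along $V_g$ has norm $O(1)$. The orthogonal component $\xi_\perp$ satisfies $\partial_\rho\xi_\perp\in aH\xi_\perp+aV_e+\R V_g$.

The point $\theta/\rho$ is within $O(\rho^{-1})$ of a point of the form in Lemma~\ref{lem:hess}. By that lemma and homogeneity, $\xi_\perp^\top H\xi_\perp\le\rho^{L-2}(1+O(\rho^{-1}))\|\xi_\perp\|^2$. Also $aV_e=O(1)$. Hence, for large $\rho$,
\[
\partial_\rho\|\xi_\perp\|^2\le\frac{2+O(\rho^{-1})}{\rho}\|\xi_\perp\|^2+O(\|\xi_\perp\|)\le\frac3\rho\|\xi_\perp\|^2+O(\rho).
\]
Integrating gives $\xi=O(\rho^{3/2})$. As $v_1$ is a polynomial of degree $L-1$ in $\theta=O(\rho)$, and $\beta^\top e=v_1^\top W_1(0)e$, we obtain
\begin{equation}\label{eq:angular}
\partial_\vartheta(\beta^\top e)=O(\rho^{L-1/2}).
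\end{equation}

\paragraph{Step 4: the identity at large labels.} We have $\beta=\Phi(tg)$ for a smooth function $t(\vartheta,\rho)$. By \eqref{eq:tangent}, $\partial_\vartheta\beta=\rho^L\bar M(\alpha g+\gamma e)$ for some scalars $\alpha,\gamma$. By \eqref{eq:betah} and \eqref{eq:angular},
\[
g^\top\partial_\vartheta\beta=-\beta^\top e=-\rho^{L-1}(\varphi_e+O(\rho^{-2})),\qquad
e^\top\partial_\vartheta\beta=\rho^L+\partial_\vartheta(\beta^\top e)=\rho^L(1+O(\rho^{-1/2})).
\]
Solving these two equations with \eqref{eq:Mbar} gives $\gamma=1+O(\rho^{-1/2})$ and $\alpha=-\varphi_e\rho^{-1}+O(\rho^{-3/2})$. For a fixed unit vector $h\perp E$, we conclude that
\[
\partial_\vartheta(\beta^\top h)=\rho^{L-2}\big(e^\top K(0)h-\varphi_e\varphi_h+O(\rho^{-1/2})\big).
\]
Integrate over any subarc and use \eqref{eq:betah}:
\[
\big[\varphi_h\big]_{\vartheta_1}^{\vartheta_2}=\frac1\rho\int_{\vartheta_1}^{\vartheta_2}\big(e^\top K(0)h-\varphi_e\varphi_h\big)\,d\vartheta+O(\rho^{-3/2}).
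\]
The left side and the integral do not depend on $\rho$, so both vanish. The integrand is continuous, so it vanishes as well. We have shown that
\begin{enumerate}
\item[(i)] $\varphi(g)-\varphi(g')\in\spn(g,g')$ for all $g,g'\in\cH$;
\item[(ii)] $e^\top K(0)h=(\varphi(g)^\top e)(\varphi(g)^\top h)$ whenever $g\in\cH$ and $g,e,h$ are orthonormal.
\end{enumerate}

\paragraph{Step 5: conclusion.} By (i), any two of the lines $\ell_g=\varphi(g)+\R g$ meet. Fix distinct $g_1,g_2\in\cH$, and let $z$ be the common point of $\ell_{g_1}$ and $\ell_{g_2}$. If $g\notin\spn(g_1,g_2)$, then $\ell_g$ meets the plane of these two lines in at most one point. It meets both lines, so it passes through $z$. Such $g$ are dense because $d\ge3$. Hence $\varphi(g)\in z+\R g$ on all of $\cH$.

Let $e,h$ be orthonormal with $\beta_0\notin\spn(e,h)$. Some $g\in\cH$ is orthogonal to both, so (ii) gives $e^\top(K(0)-zz^\top)h=0$. By continuity this holds for all orthonormal pairs. Therefore $K(0)-zz^\top=\kappa I$, and $\kappa\ge0$ because it is an eigenvalue of $K(0)$. \qed

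\section{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

If $\theta_0$ carries a virtual neuron, then so does every point of $\cO$, and Proposition~\ref{prop:vn} gives a stable regularizer.

Conversely, suppose that every point of $\cP_\eta$ has a local regularizer. We may decrease $\eta$, and we assume that $\beta\ne0$ on the ball. By Theorem~\ref{thm:obstruction}, the $d-1$ smallest eigenvalues of $K$ coincide throughout $\cP_\eta$.

An identity that holds on $\cP_\eta$ may be differentiated along any $V_g$, since $\cP_\eta$ contains a short integral curve of $V_g$ through each of its points. An identity between continuous functions also extends to every path that starts in $\cP_\eta$ and stays in the ball, by approximating the control with piecewise constant ones.

\paragraph{Step 1: the vector $w$.} Suppose that $K(0)=\kappa I$. A control $g$ independent of $\beta_0$ gives $K(t)=\kappa I+t(g\beta_0^\top+\beta_0g^\top)+O(t^2)$. For small $t>0$ this matrix has at least three distinct eigenvalues, a contradiction. So the top eigenvalue of $K$ is simple at $\theta_0$, and on the whole ball if $\eta$ is small.

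Using this eigenvalue, its eigenvector and $\tr K$, we obtain analytic functions $\kappa$ and $w\ne0$ on the ball with $K=\kappa I+ww^\top$ on $\cP_\eta$. Differentiate this identity and compress it to $w^\perp$:
\[
(V_g\kappa)\,I=g_\perp\beta_\perp^\top+\beta_\perp g_\perp^\top .
\]
As $\dim w^\perp\ge2$, the choice $g=\beta_\perp$ shows that $\beta_\perp=0$. Hence $\kappa$ is constant on $\cP_\eta$, and from now on $\kappa$ denotes this constant. Also $\beta=cw$ on $\cP_\eta$, where $c=\beta^\top w/\|w\|^2$ is analytic. Choose the sign of $w$, and decrease $\eta$, so that $c>0$ on the ball. As in the derivation of \eqref{eq:star}, $V_gw=cg$ on $\cP_\eta$.

\paragraph{Step 2: all derivatives of $c$ are radial.} Put $r=\|w\|$ and $u=w/r$. Define analytic functions $c_n$ and $\zeta_n$ on the ball, with values in $\R$ and $\R^d$, by
\[
c_0=c,\qquad V_gc_n=c\,\zeta_n^\top g\ \ \text{for all }g,\qquad c_{n+1}=\zeta_n^\top u .
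\]
We claim that each $\zeta_n$ is parallel to $w$ on $\cP_\eta$. Since $\dot r=c\,u^\top g$, this means that
\begin{equation}\label{eq:radial}
\dot c_n=c_{n+1}\,\dot r\qquad\text{along paths.}
\end{equation}
For $n=0$, differentiating $\beta=cw$ gives $M=c^2I+c\,w\zeta_0^\top$. The claim follows because $M$ is symmetric. In particular, $M$ is a linear combination of $I$ and $ww^\top$.

Let $n\ge1$, and assume the claim for all smaller indices. Fix $\theta\in\cP_\eta$ and vectors $h,h'$ such that $u,h,h'$ are orthonormal at $\theta$. Let $x_1$ and $x_2$ be the positive multiples of $h$ and $u+h'$ that are $M(\theta)$-orthonormal. Their span $E$ does not contain $w$. Train from $\theta$ with labels $y_i=\beta(\theta)^\top x_i+\tau$ and weights $\lambda_1,\lambda_2>0$.

For small $\tau>0$, Lemma~\ref{lem:two} and the local regularizer at $\theta$ show that $\beta(\infty)$ does not depend on the weights. We have $\beta(\infty)=c(\infty)w(\infty)$ and $w(\infty)\in w(0)+E$. Projecting onto $E^\perp$ shows that $c(\infty)$ does not depend on the weights, and so neither does $r(\infty)$. By the induction hypothesis,
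\[
\frac{d}{dt}\sum_{j=0}^nc_j\frac{(r(\infty)-r)^j}{j!}=\frac{(r(\infty)-r)^n}{n!}\,\dot c_n .
\]
Therefore $J=\int_0^\infty(r(\infty)-r)^n\,\dot c_n\,dt$ does not depend on the weights either.

Now fix the weights and let $\tau\to0$. The matrix $G$ in the proof of Lemma~\ref{lem:two} is $I+O(\tau)$. So $g(t)/\tau\to\sum_i\lambda_ie^{-\lambda_it}x_i$, and that lemma gives a uniform exponential bound. As $u^\top x_1=0$, we get $(r(\infty)-r(t))/\tau\to c\,(u^\top x_2)e^{-\lambda_2t}$. Dominated convergence yields
\[
\frac{J}{\tau^{n+1}}\longrightarrow c^{n+1}(u^\top x_2)^n\left(\frac{\lambda_1}{\lambda_1+n\lambda_2}\,\zeta_n^\top x_1+\frac{1}{n+1}\,\zeta_n^\top x_2\right),
\]
with $c$, $u$ and $\zeta_n$ evaluated at $\theta$. This is independent of the weights only if $\zeta_n^\top h=0$. The unit vector $h\perp w$ was arbitrary, so the claim follows.

\paragraph{Step 3: $c$ is a function of $r$.} Let $u_*=\beta_0/\|\beta_0\|$. Let $\Gamma$ be the maximal arc through $\theta_0$ of the integral curve of $V_{u_*}$ on which $\beta^\top u_*>0$. Near $\theta_0$ on $\Gamma$ we have $w=ru_*$ and $\dot r=c>0$. So there $c=C(r)$ for an analytic function $C$, and $c_n=C^{(n)}(r)$ by \eqref{eq:radial}.

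Decrease $\eta$ so that the functions $Z_n=c_n-C^{(n)}(r)$ are defined on the ball. They vanish at $\theta_0$ and satisfy $\dot Z_n=Z_{n+1}\dot r$. If all $Z_n$ vanish at the start of a segment with constant control, then so do all their time derivatives. By analyticity they vanish on the whole segment. Hence $c=C(r)$ on $\cP_\eta$.

\paragraph{Step 4: extension to $\cO$.} By Lemma~\ref{lem:growth}, $s=\beta^\top u_*$ is an analytic coordinate on $\Gamma$ with range $(0,\infty)$. Write $\tr K-d\kappa=S(s)$ on $\Gamma$. The function $S$ is analytic, and strictly increasing by \eqref{eq:dyn}. Near $\theta_0$ we have $S(rC(r))=r^2$. So, for small $\eta$, Step~3 gives
\begin{equation}\label{eq:global}
K-\kappa I-S(\|\beta\|)\frac{\beta\beta^\top}{\|\beta\|^2}=0
\end{equation}
on $\cP_\eta$.

The left side is analytic on $\{\beta\ne0\}$. Consider the set where it vanishes together with all its iterated derivatives along the fields $V_g$. This set is relatively closed and contains $\theta_0$. By analyticity it is invariant under paths in $\{\beta\neq0\}$ with constant control, and by approximation under all such paths. Thus \eqref{eq:global} holds on $\cO$.

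If $S(\|\beta\|)$ vanished at a point of $\cO$, the argument of Step~1 would produce three distinct eigenvalues of $K$ at a nearby point of $\cO$, contradicting \eqref{eq:global}. So $S(\|\beta\|)>0$ on the connected set $\cO$. Put $w=\sqrt{S(\|\beta\|)}\,\beta/\|\beta\|$. Since $S$ is strictly increasing, $\|\beta\|$ is a function of $\|w\|$, and $w$ is a virtual neuron. \qed

\section{Proof of Theorem~\ref{thm:list}}\label{app:list}

By Theorem~\ref{thm:iff}, it suffices to decide when $\theta_0$ carries a virtual neuron.

\paragraph{Part (a).} Sufficiency follows from Theorem~\ref{thm:formula}, applied to the first $k$ layers, and Proposition~\ref{prop:head}.

For necessity we use induction on $k$. There is nothing to prove if $k=1$. Otherwise $K(0)=\kappa I+ww^\top$ has rank $m_1\ge2$. So $\kappa>0$, $m_1=d$, and $W_1$ is invertible on $\cO$.

The upper network $(W_2,\dots,W_L)$ has input dimension $d$, predictor $v_1$ and control $g'=W_1g$. Each of its paths with $v_1\neq0$ arises from a path in $\cO$, obtained by solving $\dot W_1=v_1(W_1^{-1}g')^\top$. This solution exists on the whole time interval, because $K\succeq\kappa I$ and $\|W_1\|_F^2-\|W_2\|_F^2$ is constant.

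Put $r=\|w\|$ and $w'=W_1w/\sqrt{\kappa+r^2}$. Then
\[
\|w'\|=r,\qquad W_1W_1^\top=\kappa I+w'w'^\top,\qquad v_1=W_1K^{-1}\beta=\frac{C(r)}{\sqrt{\kappa+r^2}}\,w' .
\]
Since $\frac{d}{dt}(W_1W_1^\top)=g'v_1^\top+v_1g'^\top$, the vector $w'$ satisfies \eqref{eq:star} for the upper network. By the proof of Proposition~\ref{prop:vn}, the upper network has a stable regularizer. So it carries a virtual neuron $w''$, by Theorem~\ref{thm:iff}, or trivially if its depth is one. That is, $W_2^\top W_2=\kappa'I+w''w''^\top$.

Both $w'$ and $w''$ are positive multiples of $v_1$ and satisfy \eqref{eq:star}. Under a unit control $g'\perp v_1$, the direction of $v_1$ therefore turns at speed $\|v_1\|/\|w'\|^2=\|v_1\|/\|w''\|^2$. Hence $w'=w''$ and $\Delta_1=(\kappa'-\kappa)I$. The induction hypothesis, applied to the upper network, completes the proof.

\paragraph{Part (b).} Put $s=\|W_3\|^2$. Then $\dot s=2\beta^\top g$ and $\dot v_1=(sI+\Delta_1+W_1W_1^\top)W_1g$. Define $K_i=W_1^\top\Pi_iW_1$, $\beta_i=W_1^\top\Pi_iv_1$ and $U_i=\|\Pi_iv_1\|^2$, with $i\ge1$, so that $K=\sum_iK_i$ and $\beta=\sum_i\beta_i$. Together with $s$, these quantities obey the closed system
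\begin{equation}\label{eq:sys3}
\dot K_i=g\beta_i^\top+\beta_ig^\top,\qquad \dot\beta_i=(U_iI+K_iT_i)g,\qquad \dot U_i=2\beta_i^\top T_ig,\qquad T_i=(s+\gamma_i)I+K .
\end{equation}

\emph{Sufficiency.} Starting from the values in \eqref{eq:three}, solve
\[
\dot w=cg,\qquad \dot c=\mu\,w^\top g,\qquad \dot s=2c\,w^\top g,\qquad\text{where }\mu=\tau+s+\kappa+\|w\|^2 .
\]
Define $K_i,\beta_i,U_i$ at all times by the right sides of \eqref{eq:three}, with $s$ in place of $\|W_3\|^2$. Using $\kappa_i=p_i(\tau-\gamma_i)$, we find
\[
U_iI+K_iT_i=p_i(c^2I+\mu ww^\top),\qquad T_i\beta_i=(p_i\mu-\kappa_i)\,cw .
\]
So these functions solve \eqref{eq:sys3}, and by uniqueness they agree with the network's quantities. In particular, $K=\kappa I+ww^\top$ and $\beta=cw$. With $r=\|w\|$, the difference $s-r^2$ is constant and $\frac{d}{dt}c^2=\mu\frac{d}{dt}r^2$. Thus $c^2$ is a fixed quadratic polynomial in $r^2$, and the solution exists as long as the path does. On $\cO$ we have $c>0$, so $w$ is a virtual neuron.

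\emph{Necessity.} Let $w$ be a virtual neuron, and put $r=\|w\|$ and $c=C(r)$. Differentiating \eqref{eq:star} shows that $M=c^2I+\mu ww^\top$ for a scalar function $\mu$. Put $K^{[j]}=\sum_i\gamma_i^jK_i$ and $\beta^{[j]}=\sum_i\gamma_i^j\beta_i$. We show by induction that on $\cO$
\[
K^{[j]}=\alpha_jI+\alpha_j'ww^\top,\qquad \beta^{[j]}=\alpha_j'\beta,
\]
with constants $\alpha_j,\alpha_j'$. This holds for $j=0$. Given the case $j$, differentiate the second identity and use \eqref{eq:sys3}:
\[
\Big(\sum_i\gamma_i^jU_i\Big)I+K^{[j+1]}+K^{[j]}(sI+K)=\alpha_j'M .
\]
So $K^{[j+1]}=\alpha I+\alpha'ww^\top$ for scalar functions $\alpha,\alpha'$. Differentiating again, with $x=\beta^{[j+1]}-\alpha'\beta$, gives
\[
gx^\top+xg^\top=\dot\alpha I+\dot\alpha'ww^\top\qquad\text{for every }g.
\]
The right side has at most two distinct eigenvalues. Hence $x=0$, and then $\dot\alpha=\dot\alpha'=0$. This completes the induction.

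By polynomial interpolation, $K_i=\kappa_iI+p_iww^\top$ and $\beta_i=p_i\beta$ for constants $\kappa_i,p_i$. Summing over $i$ gives $\sum_ip_i=1$ and $\sum_i\kappa_i=\kappa$. Finally, compare the coefficients of $I$ and $ww^\top$ in $U_iI+K_iT_i=p_iM$ at $\theta_0$:
\[
U_i+\kappa_i(s+\gamma_i+\kappa)=p_ic^2,\qquad \kappa_i+p_i(s+\gamma_i+\kappa+r^2)=p_i\mu .
\]
These are the remaining conditions in \eqref{eq:three}, with $\tau=\mu-s-\kappa-r^2$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:growth}
Suppose that $s=\beta^\top g$ is positive at some point. On the maximal arc through this point of the integral curve of $V_g$ on which $s>0$, we have $\dot s>0$, and $s$ takes every positive value.
\end{lemma}
\begin{proof}
Euler's identity gives $\theta^\top V_g=Ls$. So $\frac{d}{dt}\|\theta\|^2=2Ls$ and $\dot s=\|V_g\|^2\ge L^2s^2/\|\theta\|^2$. If $s$ were bounded forward in time, then $\|\theta\|^2=O(1+t)$. The curve would exist for all $t\ge0$, and $\dot s$ would be at least a positive multiple of $1/(1+t)$, a contradiction. Backward in time, $\|\theta\|$ decreases, so the curve continues while $s>0$. If $s$ stayed bounded away from zero, then $\|\theta\|^2$ would become negative.
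\end{proof}

\begin{lemma}\label{lem:two}
Let $x_1,x_2$ be $M(\theta_*)$-orthonormal. There are $A,\varepsilon_0>0$ such that the following holds for all weights $\lambda_1,\lambda_2>0$. Suppose that $\|\theta(0)-\theta_*\|\le\varepsilon_0$, and that the residuals $q_i=y_i-\beta^\top x_i$ satisfy $\|q(0)\|_1\le\varepsilon_0$. Then gradient flow converges, $\|q(t)\|_1\le\|q(0)\|_1e^{-t\min(\lambda_1,\lambda_2)/2}$, and
\[
\int_0^\infty\big(\|g\|+\|\dot\theta\|\big)\,dt\le A\,\|q(0)\|_1 .
\]
\end{lemma}
\begin{proof}
We have $g=\sum_i\lambda_iq_ix_i$ and $\dot q_i=-\sum_jG_{ij}\lambda_jq_j$, where $G_{ij}=x_i^\top Mx_j$. Fix a ball about $\theta_*$ on which all entries of $G-I$ are at most $1/4$ in absolute value. While the flow is in this ball,
\[
\tfrac{d}{dt}\|q\|_1\le-\tfrac12\big(\lambda_1|q_1|+\lambda_2|q_2|\big)\qquad\text{for almost every }t.
\]
On the ball, $\|g\|$ and $\|\dot\theta\|$ are at most a constant times $\lambda_1|q_1|+\lambda_2|q_2|$. This gives the stated bounds up to the exit time. For small $\varepsilon_0$ they show that the flow never exits.
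\end{proof}

The next lemma is a version of the layer alignment estimates of \citet{ji} and \citet{yun}.

\begin{lemma}\label{lem:align}
Let $\beta\ne0$, and put $u_l=v_l/\|v_l\|$ and $B_l=(I-u_lu_l^\top)W_l$. Then $W_l=\sigma_lu_lu_{l-1}^\top+B_l$. The quantities $\|B_l\|$, $\sigma_l\|B_lu_{l-1}\|$ and $\big|\sigma_l^2-\|\beta\|^{2/L}\big|$ are bounded in terms of $\Delta_1,\dots,\Delta_{L-1}$ alone.
\end{lemma}
\begin{proof}
The decomposition follows from $W_l^\top u_l=\sigma_lu_{l-1}$. With $P_l=I-u_lu_l^\top$, the blocks of $\Delta_l$ are
\begin{align*}
P_l\Delta_lP_l&=P_lB_{l+1}^\top B_{l+1}P_l-B_lB_l^\top,\\
P_l\Delta_lu_l&=P_lB_{l+1}^\top B_{l+1}u_l-\sigma_lB_lu_{l-1},\\
u_l^\top\Delta_lu_l&=\sigma_{l+1}^2+\|B_{l+1}u_l\|^2-\sigma_l^2 .
\end{align*}
Since $B_L=0$, the first line bounds every $B_l$ by downward induction. The second then bounds $\sigma_lB_lu_{l-1}$. The third bounds the differences of the $\sigma_l^2$, whose geometric mean is $\|\beta\|^{2/L}$.
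\end{proof}

\begin{lemma}\label{lem:hess}
Suppose that $W_l=u_lu_{l-1}^\top$ for unit vectors $u_l$ with $u_0=g$ and $u_L=1$. At this point the Hessian $H$ of $\beta^\top g$ satisfies $\xi^\top H\xi\le(V_g^\top\xi)^2+\|\xi\|^2$ for every $\xi=(\xi_1,\dots,\xi_L)$.
\end{lemma}
\begin{proof}
With $P_l=I-u_lu_l^\top$, put $a_l=u_l^\top\xi_lu_{l-1}$, $p_l=P_{l-1}\xi_l^\top u_l$ and $q_l=P_l\xi_lu_{l-1}$. Expanding the product of the layers gives $V_g^\top\xi=\sum_la_l$ and
\[
\xi^\top H\xi=2\sum_{i<j}a_ia_j+2\sum_{l<L}p_{l+1}^\top q_l\le\Big(\sum_la_l\Big)^2+\sum_l\big(\|p_l\|^2+\|q_l\|^2\big).
\]
The vectors $p_l$ and $q_l$ come from orthogonal blocks of $\xi_l$, so $\|p_l\|^2+\|q_l\|^2\le\|\xi_l\|_F^2$.
\end{proof}

\end{document}
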